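# An Elementary Proof of PARACOMP Identifiability, with a Corrected Replica Count

Claude

*Autonomous unpublished manuscript*

PARACOMP recovers the rank-$F$ decomposition of an $I\times J\times K$ tensor with full column rank factors from $P$ randomly compressed replicas of size $L\times M\times N$, where $L\le M\le N$ and $(L+1)(M+1)\ge 16F$. The proof of its main theorem relies on a generic uniqueness result from algebraic geometry. This article gives a self-contained proof, in which that result is replaced by a discrete Fourier transform, a count of parameters, and an eigenvector computation. The theorem is false as originally stated, and needs two more hypotheses. First, $L\ge2$ unless $F=1$. Second, at least one of $P(L-1)\ge I-1$, $P(M-1)\ge J-1$, $P(L+M-1)\ge I+J$ must hold, which is automatic when $M=N$. Both are shown to be necessary, so the proof covers every choice of dimensions for which the original statement is true.

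## I. Introduction

Sidiropoulos, Papalexakis, and Faloutsos [1] decompose a large tensor by compressing it several times at random, factoring the small replicas separately, and merging the factors. Their main result [1, Theorem 7] asserts that each replica has a unique decomposition, and that enough replicas determine the original factors.

The first assertion is the deep one, because the rank may be quadratic in the dimensions of a replica, far beyond Kruskal's range [2]. In [1] it is deduced from a theorem of Chiantini and Ottaviani [3], whose proof uses Terracini's lemma and several inductions on a four-parameter notion of weak defectivity. Bocci, Chiantini, and Ottaviani [4, Section 6], building on Strassen [5], reach higher ranks for large, nearly cubic tensors. Their argument is brief, but it rests on the tangency criterion of [3], semicontinuity, and a generalized trisecant lemma. More recently, Blomenhofer and Casarotti [6] gave a short proof that, in a wide range of ranks, generic decompositions are finite in number. To pass from finiteness to uniqueness they invoke a theorem of Massarenti and Mella [7], proved by analyzing tangential contact loci.

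The proof below uses none of these results and no induction. Its only tools beyond linear algebra are the basic properties of transcendence degree and the implicit function theorem. It aims at the rank range of [1], and does not improve the best known ranges.

Several of its ideas have precedents. Setting a slab aside appears in [4], [5], and deducing uniqueness from finiteness is the theme of [7]. Here two slabs are set aside, in different modes, which reduces that deduction to the eigenvector argument of Jennrich and Harshman [8]. Algebraically independent coordinates [9] and block diagonalization at a symmetric configuration [10] are familiar from rigidity theory. Our partition of the tensor entries into classes resembles Draisma's tropical method [11]. Matching terms by anchor ratios is taken from [1].

This article contains i) counterexamples to the original statement; ii) an elementary proof of uniqueness for the replicas; and iii) a proof of the corrected theorem, together with a converse.

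**Notation:** Matrices are bold capitals, tensors are underlined, and $\mathbf a_f$ is column $f$ of $\mathbf A$. The outer product is $\circ$, and $\mathbf A\odot\mathbf B$ has columns $\mathbf a_f\otimes\mathbf b_f$. We write $[\![\mathbf A,\mathbf B,\mathbf C]\!]=\sum_{f=1}^F\mathbf a_f\circ\mathbf b_f\circ\mathbf c_f$ and call the summands *terms*. The field generated by the entries of $\mathbf A,\mathbf B,\dots$ is $\mathbb Q(\mathbf A,\mathbf B,\dots)$. Arrays are real unless stated otherwise.

## II. Preliminaries

**Uniqueness:** A decomposition $[\![\mathbf A,\mathbf B,\mathbf C]\!]$ is *unique* if every $F$-term decomposition of the same tensor, zero terms allowed, has the same terms up to order.

**Genericity:** A list of real numbers is *generic* over a field $\mathbb K\subset\mathbb R$ if no nonzero polynomial over $\mathbb K$ vanishes at it. The default field is $\mathbb Q$. We use three standard facts.

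**(G1)** A random vector with a density is almost surely generic over a given countable field. Indeed, there are countably many nonzero polynomials, and each vanishes on a null set.

**(G2)** If $\mathbb K(\theta_1,\dots,\theta_n)$ contains a list $t_1,\dots,t_d$ that is generic over $\mathbb K$, then $d\le n$. If $d=n$, every $\theta_i$ is algebraic over $\mathbb K(t_1,\dots,t_d)$. A list generic over $\mathbb K$ stays generic over any algebraic extension of $\mathbb K$. These are the basic properties of transcendence degree [12, Ch. VIII].

**(G3)** A matrix of polynomials over $\mathbb Q$ has, at a generic point, at least the rank it has at any complex point, as its minors show. If a polynomial map over $\mathbb Q$ has Jacobian rank $d$ at some complex point, then $d$ of its components form a generic list at every generic point. Indeed, $d$ components with independent gradients have an image with nonempty interior in $\mathbb C^d$, so no nonzero polynomial in them vanishes identically.

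## III. Tensor Compression

Throughout this section and Section V we adopt the hypotheses of [1, Theorem 7]. The matrices $\mathbf A$ ($I\times F$), $\mathbf B$ ($J\times F$), $\mathbf C$ ($K\times F$) are fixed and have full column rank, with $F\le I\le J\le K$. The replicas are the $L\times M\times N$ tensors

$$\underline{\mathbf Y}_p=[\![\mathbf U_p^T\mathbf A,\ \mathbf V_p^T\mathbf B,\ \mathbf W_p^T\mathbf C]\!],\qquad p=1,\dots,P,$$

where

$$L\le M\le N,\qquad (L+1)(M+1)\ge16F. \tag{1}$$

All the $\mathbf W_p$ share their first two columns $\mathbf w_1,\mathbf w_2$, called *anchors*. Apart from this repetition, the entries of the compression matrices have a joint density. This includes three independent, continuously distributed families $\{\mathbf U_p\},\{\mathbf V_p\},\{\mathbf W_p\}$, which is how we read [1], in line with its Theorem 4.

Thread $p$ factors $\underline{\mathbf Y}_p$, returning columns in arbitrary order and with arbitrary scaling. When the replicas decompose uniquely, these outputs carry the same information as the replicas. We therefore call $(\mathbf A,\mathbf B,\mathbf C)$ *identifiable* if every $F$-column triple with the same replicas has the same terms up to order. There are two questions:

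1) Is the decomposition of each replica almost surely unique?
2) Is $(\mathbf A,\mathbf B,\mathbf C)$ almost surely identifiable as soon as

$$P\ge\max\left(\frac IL,\ \frac JM,\ \frac{K-2}{N-2}\right)? \tag{2}$$

Theorem 7 of [1] answers yes to both. Call-out #1 shows that both answers need qualification.

> **Call-out #1: Two counterexamples.**
>
> *Flat replicas.* Condition (1) allows $L=1$ with $F\ge2$. A replica is then a matrix $\sum_f\tilde{\mathbf b}_f\tilde{\mathbf c}_f^T$. Replacing $\tilde{\mathbf b}_1$ by $\tilde{\mathbf b}_1+t\tilde{\mathbf b}_2$ and $\tilde{\mathbf c}_2$ by $\tilde{\mathbf c}_2-t\tilde{\mathbf c}_1$ almost surely gives infinitely many decompositions.
>
> *An invisible sign.* Take $F=P=2$, $I=J=K=10$, $L=M=5$, $N=6$, so that (1) and (2) hold. Almost surely $[\mathbf U_1\ \mathbf U_2]$ and $[\mathbf V_1\ \mathbf V_2]$ are invertible, so we can define full column rank matrices $\mathbf A',\mathbf B'$ by
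>
> $$\mathbf U_p^T\mathbf A'=(-1)^{p-1}\mathbf U_p^T\mathbf A,\qquad \mathbf V_p^T\mathbf B'=(-1)^{p-1}\mathbf V_p^T\mathbf B,\qquad p=1,2.$$
>
> The signs cancel, so $(\mathbf A',\mathbf B',\mathbf C)$ has the same replicas as $(\mathbf A,\mathbf B,\mathbf C)$. Yet almost surely $\mathbf a_1'$ is proportional to no column of $\mathbf A$. Indeed, since $\mathbf U_1^T\mathbf A$ has rank two, the only candidate is $\mathbf a_1'=\mathbf a_1$, and this would force $\mathbf U_2^T\mathbf a_1=\mathbf 0$.
>
> The gap in [1] is the step that divides each compressed column by its norm, since that norm depends on $p$. Anchors repair the step in the third mode, but the other two modes have none.

## IV. Stepping-Stone Results

This section concerns one small tensor, and $\mathbf A,\mathbf B,\mathbf C$ temporarily denote small matrices with $F$ columns.

**Lemma 1:** Let $l,m$ be positive integers with $F\le lm$, and let $n_1\ge2l$, $n_2\ge2m$, $n_3\ge l+m-1$. There are complex matrices $\mathbf A,\mathbf B,\mathbf C$ with $n_1,n_2,n_3$ rows at which $\mathbf A\odot\mathbf B$ and $\mathbf A\odot\mathbf C$ have rank $F$, and the Jacobian of $[\![\cdot,\cdot,\cdot]\!]$ has rank $F(n_1+n_2+n_3-2)$.

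*Proof:* Because of its two scalings, each term contributes at most $n_1+n_2+n_3-2$ to the Jacobian rank. The conclusions therefore survive the deletion of terms, and we may take $F=lm$.

Let $G=\mathbb Z_l\times\mathbb Z_m=H_1\oplus H_2$, where $H_1,H_2$ are generated by $e_1=(1,0)$ and $e_2=(0,1)$. Give the rows of the three matrices labels $u_i,v_j,w_k\in G$ that cover, respectively,

$$H_1\cup(H_1+e_2),\qquad H_2\cup(H_2+e_1),\qquad H_1\cup H_2 .$$

With $\chi_1,\dots,\chi_F$ the characters of $G$, set

$$\mathbf A(i,f)=\chi_f(u_i),\qquad \mathbf B(j,f)=\chi_f(v_j),\qquad \mathbf C(k,f)=\chi_f(w_k).$$

Since $H_1+H_2=G$, both $\mathbf A\odot\mathbf B$ and $\mathbf A\odot\mathbf C$ contain all rows of the invertible Fourier matrix $[\chi_f(t)]_{t,f}$. Thus they have rank $F$.

For a perturbation $(\dot{\mathbf A},\dot{\mathbf B},\dot{\mathbf C})$ and $t\in G$, put $\alpha_t(i)=\sum_f\chi_f(t)\dot{\mathbf A}(i,f)/\mathbf A(i,f)$, and define $\beta_t(j),\gamma_t(k)$ likewise. This change of variables is invertible. The derivative of entry $(i,j,k)$ of the tensor is $\alpha_t(i)+\beta_t(j)+\gamma_t(k)$ with $t=u_i+v_j+w_k$. So the kernel of the Jacobian is given by $F$ separate systems, one for each $t$:

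$$\alpha_t(i)+\beta_t(j)+\gamma_t(k)=0\quad\text{whenever } u_i+v_j+w_k=t. \tag{3}$$

Three constants with zero sum solve (3). It suffices to show that there are no other solutions, for then the kernel has dimension $2F$.

Fix $t=t_1+t_2$ with $t_1\in H_1$, $t_2\in H_2$. In each matrix choose one row for each label, and write $\alpha[u],\beta[v]$ for the unknowns of the chosen rows. For $u\in H_1$ and $w=t_1-u-e_1$, the label triples $(u+e_1,t_2,w)$ and $(u,t_2+e_1,w)$ both occur in (3). Subtracting their equations gives

$$\alpha[u+e_1]-\alpha[u]=\beta[t_2+e_1]-\beta[t_2].$$

The right side does not depend on $u$, and the left side sums to zero over $H_1$. Hence $\alpha[\cdot]$ is constant on $H_1$. Symmetrically, $\beta[\cdot]$ is constant on $H_2$. Subtract a constant solution so that both constants are zero.

Now use $H_1+H_2=G$ three times. Every $k$ occurs in (3) with chosen rows labeled $u\in H_1$, $v\in H_2$, so $\gamma_t=0$. Every $i$ occurs with $v\in H_2$, $w\in H_1$, so $\alpha_t=0$. Every $j$ occurs with $u\in H_1$, $w\in H_2$, so $\beta_t=0$. ∎

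Two more slabs turn this local statement into uniqueness.

**Lemma 2:** Let $L\le M\le N$ and $1\le F\le\lfloor L/2\rfloor\lfloor(M-1)/2\rfloor$. An $F$-term decomposition of size $L\times M\times N$ is unique if the entries of its three factor matrices form a generic list.

*Proof:* Separate the last rows of the second and third factors, both in the given decomposition and in a competing one:

$$\left[\!\!\left[\mathbf A,\begin{bmatrix}\mathbf B\\ \mathbf y^T\end{bmatrix},\begin{bmatrix}\mathbf C\\ \mathbf z^T\end{bmatrix}\right]\!\!\right]=\left[\!\!\left[\mathbf A',\begin{bmatrix}\mathbf B'\\ \mathbf y'^T\end{bmatrix},\begin{bmatrix}\mathbf C'\\ \mathbf z'^T\end{bmatrix}\right]\!\!\right].$$

We compare the two sides on three parts of the tensor.

*The leading block.* By Lemma 1 with $l=\lfloor L/2\rfloor$, $m=\lfloor(M-1)/2\rfloor$, and (G3), the matrices $\mathbf A\odot\mathbf B$ and $\mathbf A\odot\mathbf C$ have rank $F$, and some $F(L+M+N-4)$ entries of the block $[\![\mathbf A,\mathbf B,\mathbf C]\!]=[\![\mathbf A',\mathbf B',\mathbf C']\!]$ form a generic list.

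Rescale the competitor so that, whenever $\mathbf a_f'\circ\mathbf b_f'\circ\mathbf c_f'$ is nonzero, both $\mathbf b'_f$ and $\mathbf c'_f$ have an entry equal to $1$. Each such term is then described by $L+M+N-4$ numbers. By (G2), all $F$ of these terms are nonzero, and the entries of $\mathbf A',\mathbf B',\mathbf C'$ lie in the field $\mathbb K$ of real numbers algebraic over $\mathbb Q(\mathbf A,\mathbf B,\mathbf C)$. Also by (G2), $(\mathbf y,\mathbf z)$ is generic over $\mathbb K$.

*The two slabs.* We have $(\mathbf A'\odot\mathbf C')\mathbf y'=(\mathbf A\odot\mathbf C)\mathbf y$. A row vector over $\mathbb K$ that annihilates $\mathbf A'\odot\mathbf C'$ thus annihilates $(\mathbf A\odot\mathbf C)\mathbf y$, and hence $\mathbf A\odot\mathbf C$, because $\mathbf y$ is generic. The other slab is analogous, so

$$\mathbf A\odot\mathbf C=(\mathbf A'\odot\mathbf C')\mathbf Q,\qquad \mathbf A\odot\mathbf B=(\mathbf A'\odot\mathbf B')\mathbf R \tag{4}$$

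for $F\times F$ matrices $\mathbf Q,\mathbf R$ over $\mathbb K$. The left sides have rank $F$, so both factors on each right side do too. It follows that $\mathbf y'=\mathbf Q\mathbf y$ and $\mathbf z'=\mathbf R\mathbf z$.

*The fiber where the slabs meet.* Let $\mathbf D_i,\mathbf D_i'$ be the diagonal matrices holding row $i$ of $\mathbf A,\mathbf A'$. Entry $(i,M,N)$ reads $\mathbf y^T\mathbf Q^T\mathbf D_i'\mathbf R\mathbf z=\mathbf y^T\mathbf D_i\mathbf z$. Since $(\mathbf y,\mathbf z)$ is generic over $\mathbb K$,

$$\mathbf Q^T\mathbf D_i'\mathbf R=\mathbf D_i,\qquad i=1,\dots,L. \tag{5}$$

In particular $\mathbf D_1'$ is invertible, and $\mathbf Q^T\mathbf D_2'(\mathbf D_1')^{-1}\mathbf Q^{-T}=\mathbf D_2\mathbf D_1^{-1}$. The columns of $\mathbf Q^T$ are therefore eigenvectors of a diagonal matrix with distinct diagonal entries. After reordering the competitor's terms, $\mathbf Q=\mathrm{diag}(q_f)$, and then $\mathbf R=\mathrm{diag}(r_f)$ by (5).

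Now (5) gives $\mathbf a_f=q_fr_f\mathbf a_f'$, and (4) gives $\mathbf b_f'=q_f\mathbf b_f$, $\mathbf c_f'=r_f\mathbf c_f$. Since also $y_f'=q_fy_f$ and $z_f'=r_fz_f$, the terms coincide. ∎

## V. Main Results

Return to the setting of Section III, and assume $L\ge2$ or $F=1$.

**The replicas:** Since $\mathbf A,\mathbf B,\mathbf C$ have full column rank, the factors of $\underline{\mathbf Y}_p$ are the image of $(\mathbf U_p,\mathbf V_p,\mathbf W_p)$ under a surjective linear map, and so have a density. By (G1), almost surely the factors of each replica are generic, and the unrepeated entries of the compression matrices are generic over $\mathbb Q(\mathbf A,\mathbf B)$. Fix such an outcome.

If $F=1$, uniqueness is trivial. If $F\ge2$, then (1) forces $M\ge5$, and together with $L\ge2$ this gives

$$\left\lfloor\frac L2\right\rfloor\left\lfloor\frac{M-1}2\right\rfloor\ge\frac{L+1}4\cdot\frac{M+1}4\ge F.$$

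By Lemma 2, every replica decomposes uniquely.

**The permutations:** Assume (2) from now on. The matrices $[\mathbf U_1\cdots\mathbf U_P]$, $[\mathbf V_1\cdots\mathbf V_P]$, $[\mathbf W_1\cdots\mathbf W_P]$ have $PL$, $PM$, $2+P(N-2)$ generic columns, so they have full row rank.

Let $(\mathbf A',\mathbf B',\mathbf C')$ have the same replicas, and hence the same compressed terms in each. The second frontal slab of compressed term $f$ equals its first frontal slab times $\mathbf w_2^T\mathbf c_f/\mathbf w_1^T\mathbf c_f$. These $F$ ratios are distinct, and for either triple they do not depend on $p$. So one reordering matches the terms in all replicas.

Rescale so that $\mathbf w_1^T\mathbf c_f'=\mathbf w_1^T\mathbf c_f$. Then $\mathbf W_p^T\mathbf c_f'=\mathbf W_p^T\mathbf c_f$ for all $p$, whence $\mathbf C'=\mathbf C$. Fix $f$ and drop it from the notation. Equality of the compressed terms now says that, for some nonzero $\lambda_1,\dots,\lambda_P$,

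$$\mathbf U_p^T(\mathbf a'-\lambda_p\mathbf a)=\mathbf 0,\qquad \mathbf V_p^T(\mathbf b'-\lambda_p^{-1}\mathbf b)=\mathbf 0,\qquad p=1,\dots,P. \tag{6}$$

**The scalings:** If the $\lambda_p$ are all equal, full row rank gives $\mathbf a'\circ\mathbf b'=\mathbf a\circ\mathbf b$, as desired.

Suppose they are not. Since $\mathbf U_p^T\mathbf a$ and $\mathbf V_p^T\mathbf b$ are nonzero, $\mathbf a'$ is not a multiple of $\mathbf a$, nor $\mathbf b'$ of $\mathbf b$. Each scalar equation in (6) can then be solved for one entry of the corresponding column of $\mathbf U_p$ or $\mathbf V_p$. By (G2), the entries eliminated in this way cannot outnumber the parameters used to eliminate them. We count in three ways.

- Up to a common factor, the vectors $\mathbf a'-\lambda_p\mathbf a=(\mathbf a'-\lambda_1\mathbf a)-(\lambda_p-\lambda_1)\mathbf a$ are described by $(I-1)+(P-1)$ parameters. Hence $PL\le I+P-2$.
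- In the same way, $PM\le J+P-2$.
- After rescaling $\mathbf a',\mathbf b'$ so that $\lambda_1=1$, the whole of (6) involves $I+J+P-1$ parameters. Hence $P(L+M)\le I+J+P-1$.

Unequal scalings are therefore impossible if

$$P(L-1)\ge I-1\quad\text{or}\quad P(M-1)\ge J-1\quad\text{or}\quad P(L+M-1)\ge I+J. \tag{7}$$

This completes the proof of the corrected theorem.

**Theorem 1:** Let $\mathbf A,\mathbf B,\mathbf C$ have full column rank $F\le I\le J\le K$, and let the compression matrices be drawn as in Section III. Assume (1), and that $L\ge2$ or $F=1$. Almost surely, the following hold.

(a) Every replica has a unique decomposition.

(b) Under (2) and (7), the thread outputs determine $(\mathbf A,\mathbf B,\mathbf C)$ up to a common permutation and scaling of columns.

(c) Under (2) alone, they determine $\mathbf C$ up to permutation and scaling. They determine the whole triple if the first-mode scaling of each term is known to be the same in all threads.

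The last case is that of equal $\lambda_p$, and is the situation presupposed by the master equation of [1]. Call-out #1 shows that the assumption on $L$ is necessary. The next claim, which plays no part in the proof of Theorem 1, does the same for (7).

**Claim 1:** In the setting of Section III, suppose that (2) holds and (7) fails. Then $(\mathbf A,\mathbf B,\mathbf C)$ is not identifiable, even among full column rank triples, on a nonempty open set of $\{\mathbf U_p,\mathbf V_p\}$. For Gaussian compression, identifiability thus fails with positive probability.

*Proof:* Put $\rho=I-P(L-1)$ and $\sigma=J-P(M-1)$. The hypotheses give $2\le\rho,\sigma\le P$ and $\rho+\sigma>P$. Let $\boldsymbol\lambda=(1,\dots,P)$, with powers and products taken entrywise, and set

$$E=\mathrm{span}(\boldsymbol\lambda^{2-\rho},\dots,\boldsymbol\lambda^{1}),\qquad E'=\mathrm{span}(\boldsymbol\lambda^{-1},\dots,\boldsymbol\lambda^{\sigma-2}).$$

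Any $P$ consecutive powers of $\boldsymbol\lambda$ are independent, by the Vandermonde determinant. Hence $\dim E=\rho$, $\dim E'=\sigma$, and $E+\boldsymbol\lambda^2E'=\mathbb R^P$.

Choose $\mathbf a'$ near $\mathbf a=\mathbf a_1$ and proportional to no column of $\mathbf A$, so that substituting it for $\mathbf a_1$ preserves full column rank. Choose $\mathbf b'$ near $\mathbf b=\mathbf b_1$ likewise. Identify $\mathbb R^I$ linearly with $E\times(\mathbb R^{L-1})^P$ so that $\mathbf a=(\mathbf 1,\mathbf 0)$ and $\mathbf a'=(\boldsymbol\lambda,\mathbf 0)$, and define $\mathbf U_p^T(\boldsymbol\xi,\boldsymbol\eta)=(\xi_p,\boldsymbol\eta_p)$. Define $\mathbf V_p$ in the same way from $E'\times(\mathbb R^{M-1})^P$, with $\mathbf b=(\mathbf 1,\mathbf 0)$ and $\mathbf b'=(\boldsymbol\lambda^{-1},\mathbf 0)$.

Then (6) holds. The derivative of its left sides with respect to $(\mathbf a',\mathbf b',\boldsymbol\lambda)$ is

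$$(\dot{\boldsymbol\xi}-\dot{\boldsymbol\lambda},\ \ \dot{\boldsymbol\eta},\ \ \dot{\boldsymbol\xi}'+\boldsymbol\lambda^{-2}\dot{\boldsymbol\lambda},\ \ \dot{\boldsymbol\eta}'),\qquad \dot{\boldsymbol\xi}\in E,\quad \dot{\boldsymbol\xi}'\in E',$$

which is surjective because $E+\boldsymbol\lambda^2E'=\mathbb R^P$. By the implicit function theorem, (6) has a nearby solution for all nearby $\{\mathbf U_p,\mathbf V_p\}$. Substituting that solution for $(\mathbf a_1,\mathbf b_1)$ changes the terms, but changes no replica. ∎

**Remark 1:** The correction is inexpensive. If $M=N$, as in the experiments of [1], then (2) gives $P(M-1)\ge K-2+P\ge J-1$, so (7) is automatic. In general, multiplying the right side of (2) by $1+1/(L+M-1)$ secures the third inequality in (7). The number of replicas therefore keeps its order of magnitude.

**Remark 2:** Theorem 1 concerns identifiability only. It supplies no efficient algorithm for factoring the replicas, or for merging them when only the third inequality in (7) holds.

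## VI. Summary and Take-Home Points

**Summary:** We have given an elementary proof of the PARACOMP theorem for all dimensions in which it is true, and have shown that it fails in the others.

**Take-home points:**

1) Generic uniqueness for $F\le\lfloor L/2\rfloor\lfloor(M-1)/2\rfloor$, with $L\le M\le N$, follows from one explicit Fourier example and two extra slabs.
2) Anchors in one mode fix the order of the terms and the scaling in that mode. They leave one unknown scalar per term and replica.
3) Under the other hypotheses of Theorem 1 and the original count (2), condition (7) is exactly what guarantees that these scalars are almost surely resolved.
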